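# Deconvolution with an Unknown Error Distribution based on Two Right Censored Samples with Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lifetimes that are recorded with an additive error and then right censored. The error distribution is unknown, and there are no replicates or validation data. Instead, two groups share the error distribution and have proportional hazards, with an unknown ratio different from one. If the lifetime density is regular near time zero and follow-up is complete, the two samples identify the hazard ratio, the lifetime distribution and the error distribution, whatever the latter may be.

For hazards that are Hölder of order $s\ge1$ and bounded away from zero, we construct an estimator and a confidence set that use no information about the error. For ordinary smooth errors of order $\beta$, under a follow-up condition, the density is estimated at the uniform rate $(\log n/n)^{s/(2s+2\beta+1)}$ on compact intervals away from zero. For $\beta>1$ this rate cannot be improved even if the error distribution is known, and the minimax rate for the hazard ratio is $n^{-(s+1)/(2s+2\beta+3)}$. The same estimator attains the classical logarithmic rates for supersmooth errors under complete follow-up, and for normal errors under finite follow-up.

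**Keywords** Deconvolution · Unknown error distribution · Proportional hazards · Censored data · Minimax rate

## 1 Introduction

Suppose that a lifetime $Z\ge0$ is recorded only through

$$X=Z+E,\tag{1}$$

where the error $E$ is independent of $Z$ and has distribution $Q$. A recalled age at menopause is a typical case. The recorded time may in turn be right censored by an independent time $C$. For such data Zhu et al. [23] proposed a weighted deconvolution kernel estimator of the density of $Z$ and studied its limiting distribution. Their estimator divides by the characteristic function $\varphi_E$ of the error, so $Q$ has to be known. The same holds for the estimators of Comte et al. [5] and Xiong et al. [20]. This is hard to justify for a recall error, and a single sample from (1) does not determine $Q$.

Survival studies often compare groups under proportional hazards. We show that this structure can replace knowledge of $Q$. Let two groups satisfy

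$$\mathbb P(Z_1>t)=e^{-\Lambda(t)},\qquad \mathbb P(Z_2>t)=e^{-\theta\Lambda(t)},\qquad\theta\ne1,\tag{2}$$

and let the independent observations be

$$W_{ji}=\min(Z_{ji}+E_{ji},C_{ji}),\quad\delta_{ji}=I(Z_{ji}+E_{ji}\le C_{ji}),\quad j=1,2,\ i=1,\dots,n.\tag{3}$$

The error distribution is the same in both groups, while the censoring distributions may differ. All of these, as well as $\theta$ and $\Lambda$, are unknown.

Our first objective is to construct an estimator and a confidence set that do not depend on $Q$, not even through its degree of smoothness. This is done in Sect. 2, where related work is also discussed.

Our second and main objective is to find the price of not knowing $Q$. In Sect. 3 we follow the division of Fan [9] into ordinary smooth and supersmooth errors.

In the ordinary smooth case there is no price for the density at positive times. The estimator attains the uniform rate that is optimal for a known error (Lounici and Nickl [12]), and we prove that this rate is also optimal in model (3). The hazard ratio does pay a price: we determine its minimax rate, which is slower than $n^{-1/2}$. In the supersmooth case the same estimator attains Fan's logarithmic rate. Finally, under complete follow-up we prove identification and consistency with no condition at all on $Q$.

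The rates and the consistency result require a smooth hazard that is bounded away from zero, including at time zero. The identification theorem also covers Weibull and Gamma lifetimes. Section 4 gives examples.

## 2 Non-parametric Estimator

Let $F_j$ and $f_j$ be the distribution function and density of $Z_j$, and write $F=F_1$, $f=f_1$ and $\lambda=\Lambda'$. Let $P_j$ be the distribution of $Z_j+E$, with density $p_j=Q*f_j$. Functions on $[0,\infty)$ are extended by zero, and a prime on such a function denotes its derivative on $(0,\infty)$. Integrable functions are identified with signed measures, and $\iota_x$ is the unit mass at $x$.

Fix $s\ge1$ and $L\ge2$. Let $\|\cdot\|_s$ be the Hölder norm on $[0,\infty)$. It controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the last one, so that $s=1$ means bounded and Lipschitz. Put

$$\mathcal H=\{(\theta,\lambda):\ 1/L\le|\log\theta|\le L,\ \ \lambda\ge1/L,\ \ \|\lambda\|_s\le L\}.\tag{4}$$

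Write $\bar G_j(x)=\mathbb P(C_j\ge x)$.

**Assumption 2.1** For a given $\tau<\infty$, $\mathbb P(W_j>\tau)\ge1/L$ for $j=1,2$. Under *finite follow-up* nothing more is assumed, and we put $\tau^*=\tau$. Under *complete follow-up* we also assume $\int dP_j/\bar G_j<\infty$ for $j=1,2$, and we put $\tau^*=\infty$.

We estimate $P_j$ by the Kaplan–Meier estimator. By Satten and Datta [17] it equals

$$\hat P_j=\frac1n\sum_{i=1}^n\frac{\delta_{ji}}{\hat{\bar G}_j(W_{ji})}\,\iota_{W_{ji}},\tag{5}$$

where $\hat{\bar G}_j$ is the left continuous Kaplan–Meier estimator of $\bar G_j$. For a finite signed measure $\nu$ let

$$\|\nu\|=\sup_{I\subset(-\infty,\tau]}\frac{|\nu(I)|}{(|I|+n^{-1/2})^{1/2}}+\sup_{x\le\tau^*}|\nu(-\infty,x]|,\tag{6}$$

where $I$ runs over intervals and $|I|$ is the length. A *candidate* is a triple $(\tilde\theta,\tilde\lambda,\tilde Q)$ in which $(\tilde\theta,\tilde\lambda)\in\mathcal H$ and $\tilde Q$ is any probability distribution on $\mathbb R$. Quantities computed from a candidate carry a tilde. Its discrepancy is

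$$\max_{j=1,2}\|\hat P_j-\tilde Q*\tilde f_j\|.\tag{7}$$

The estimator $(\hat\theta,\hat f)$ is taken from a candidate that minimizes (7) to within $1/n$. Since $L^1$ is separable, it suffices to search a countable set, so the choice can be made measurable. With $\varepsilon_n=(\log n/n)^{1/2}$ and the constant $\kappa=\kappa(L)$ of Lemma 3.1 below, the confidence set is

$$\mathcal C_n=\{(\tilde\theta,\tilde f):\ \text{(7) is at most }\kappa\varepsilon_n\text{ for some }\tilde Q\}.\tag{8}$$

The construction uses only $s$, $L$, $\tau$ and $\tau^*$.

Earlier methods for an unknown error distribution rely on other information. Examples are a sample of pure errors (Neumann [14]), replicates (Delaigle et al. [7]), an error known up to scale (Butucea and Matias [3]), a symmetric error together with an asymmetric target (Delaigle and Hall [6]), and multivariate observations with independent error components (Gassiat et al. [10]). For mismeasured durations, Abrevaya and Hausman [1] estimate regression coefficients up to scale, and Oh et al. [15] give an approximate correction of the hazard ratio.

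The closest identification results that we know come from auction models. Hernández et al. [11] remove an unknown additive shock by varying the number of bidders, and Cho et al. [4] do so from two order statistics. There the transformations linking the latent distributions are known, whereas $\theta$ in (2) is not. We are not aware of earlier rates of convergence for model (3) with $Q$ unknown.

Several of our tools have a history. The relation $f_2*p_1=f_1*p_2$, which eliminates $Q$, is the cross relation of blind channel identification (Xu et al. [21]). Reading a hazard ratio from short durations goes back to Elbers and Ridder [8]. Fitting in a multiscale norm is due to Nemirovskii [13]. The comparison argument in Sect. 3.3 is familiar from nonlinear Volterra equations (Okrasiński [16]). The main new step is the global stability estimate in Lemmas 3.2–3.4.

## 3 Main Theorems

Fix $T>0$. We estimate $f$ on $[0,T]$, and in Sects. 3.1 and 3.2 we assume one of the following conditions.

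**Assumption 3.1** (i) Ordinary smooth case: for some $\beta>1/2$ and some $\mu\le\tau-T-1/L$, the function $m(\xi)=e^{i\mu\xi}/\varphi_E(\xi)$ is continuously differentiable and

$$|m(\xi)|+(1+|\xi|)|m'(\xi)|\le L(1+|\xi|)^\beta,\qquad\xi\in\mathbb R.\tag{9}$$

Under finite follow-up we also require that $m$ has a continuous extension to $\operatorname{Im}\xi\ge0$ that is analytic in the interior and of polynomial growth. Or

(ii) Supersmooth case: follow-up is complete and, for some $\beta>0$,

$$|\varphi_E(\xi)|\ge L^{-1}\exp(-L|\xi|^\beta),\qquad\xi\in\mathbb R;\tag{10}$$

or follow-up is finite, $E$ is normal and $\beta=2$.

Gamma errors with shape above $1/2$, double exponential errors and their sums satisfy (9) and the analyticity condition; see Sect. 4.

We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant. In Sect. 3.1 the constants of the upper bounds depend only on $s,L,\beta,T$. In Sects. 3.2 and 3.3 they may also depend on $Q$ and $\tau$. They never depend on the candidate.

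### 3.1 Case I: Ordinary Smooth Distribution

**Theorem 3.1** *Let $(\theta,\lambda)\in\mathcal H$, and let Assumptions 2.1 and 3.1 (i) hold. With probability tending to one, $\mathcal C_n$ contains $(\theta,f)$ and $(\hat\theta,\hat f)$, and every $(\tilde\theta,\tilde f)\in\mathcal C_n$ satisfies*

$$|\tilde f(t)-f(t)|\lesssim\Big(\frac{\log n}{nt^2}\Big)^{\frac{s}{2s+2\beta+1}}\quad(0<t\le T),\qquad|\tilde\theta-\theta|\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{s+1}{2s+2\beta+3}}.\tag{11}$$

*Under finite follow-up, the probability tends to one uniformly over all distributions satisfying the assumptions.*

The proof uses four lemmas. Only the first is probabilistic.

**Lemma 3.1** *Let $(\theta,\lambda)\in\mathcal H$, let $Q$ be arbitrary, and let Assumption 2.1 hold. There is $\kappa=\kappa(L)$ such that the event $\Omega_n=\{\max_j\|\hat P_j-P_j\|\le\kappa\varepsilon_n/2\}$ has probability tending to one. The convergence is uniform under finite follow-up.*

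*Proof of Lemma 3.1* Drop the index $j$, and let $P^\circ$ be (5) with the true $\bar G$. The inequality of Bitouzé et al. [2], applied to the censoring times, shows that $\sqrt n\sup_x\mathbb P(X>x)|\hat{\bar G}(x)-\bar G(x)|$ is bounded in probability, uniformly over all distributions. Hence, simultaneously for all intervals $I\subset(-\infty,\tau]$,

$$|\hat P(I)-P^\circ(I)|\le O_p(n^{-1/2})\,P^\circ(I).\tag{12}$$

Now $P^\circ(I)$ is an average of independent variables in $[0,L]$ with mean $P(I)$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $-\infty$, $\tau$ or quantiles of $P$ at multiples of $1/n$. Bracketing any other interval between two of these gives, with probability $1-O(1/n)$,

$$|P^\circ(I)-P(I)|\lesssim\varepsilon_nP(I)^{1/2}+\varepsilon_n^2\qquad\text{for all }I\subset(-\infty,\tau].$$

Since $p_j\le\sup f_j\le Le^L$, we have $P(I)\lesssim\min(1,|I|)$. This proves the lemma for $\tau^*=\tau$.

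If $\int dP/\bar G<\infty$, the Kaplan–Meier process converges weakly on the whole line (Ying [22]). The second term of $\|\hat P-P\|$ is then $O_p(n^{-1/2})$ for $\tau^*=\infty$ as well. $\square$

On $\Omega_n$, for large $n$, the set $\mathcal C_n$ contains both $(\theta,f)$ and $(\hat\theta,\hat f)$. In particular, its coverage does not require Assumption 3.1.

Now fix a candidate and put

$$d=|\tilde\theta-\theta|,\qquad u=\tilde f-f,\qquad D=\tilde f_2*f_1-\tilde f_1*f_2,\qquad g=D'.\tag{13}$$

On $\mathcal H$ we have $\|f_j\|_s\lesssim1$ and $f_j(t)+|f_j'(t)|\lesssim e^{-c_1t}$, where $c_1=e^{-L}/L$. Each of the two convolutions in $D$ is of the form $v*w$ with $v,w$ obeying these bounds. We have $(v*w)'=v(0)w+v'*w$, and for $l<s$,

$$(v'*w)^{(l)}=\sum_{r<l}w^{(r)}(0)v^{(l-r)}+v'*w^{(l)}.$$

It follows that $\|(v*w)'\|_s\lesssim1$. Thus $g$ has total variation $O(1)$ on $\mathbb R$, and

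$$\|g\|_s\lesssim1,\qquad|g(t)|\lesssim e^{-c_1t/2},\qquad\int g=0,\qquad|g(0)|=\lambda(0)\tilde\lambda(0)\,d.\tag{14}$$

Let $\nu_j=P_j-\tilde P_j$. Since $\tilde f_2*\tilde p_1=\tilde f_1*\tilde p_2$, we have $Q*D=\tilde f_2*\nu_1-\tilde f_1*\nu_2$. Differentiation gives

$$Q*g=\tilde f_2(0)\nu_1+\tilde f_2'*\nu_1-\tilde f_1(0)\nu_2-\tilde f_1'*\nu_2.\tag{15}$$

Translation to the right does not increase (6). Therefore, on $\Omega_n$, every candidate admitted in (8) satisfies

$$\|Q*g\|\lesssim\varepsilon_n.\tag{16}$$

The distribution $\tilde Q$ has disappeared, and only the true $Q$ will have to be inverted. The next lemma shows that $g$ is smoother near the origin than (14) suggests.

**Lemma 3.2** *Let $J=2\lceil s\rceil$. Let $K\ge0$ satisfy $K\gtrsim1$ on $[0,1/2]$ and $\int(1+|y|)^{2J}K(y)\,dy\lesssim1$. Put $K_l(y)=y^lK(y)$ and*

$$\eta(t,h)=\max_{0\le l\le J}\Big|\int\frac1hK_l\Big(\frac{x-t}h\Big)g(x)\,dx\Big|.$$

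*Then $|g(t)|\lesssim\eta(t,h)+(d+t+h)h^s$ for $0\le t\le T$ and $0<h\le1$.*

*Proof of Lemma 3.2* Let $H(y)=\theta y-1+(1-y)^\theta$. Then $F_2=\theta F-H(F)$ and $f_2=\theta f-k$, where $k=H'(F)f$. Define $\tilde k$ in the same way from $(\tilde\theta,\tilde F)$. Substitution in (13) gives

$$g=(\tilde\theta-\theta)(\tilde f*f)'+\{\tilde f(0)k+\tilde f'*k\}-\{f(0)\tilde k+f'*\tilde k\}.\tag{17}$$

We claim that there is a polynomial $\pi$, of degree at most $J$ and with bounded coefficients, such that

$$|g(x)-\pi(x)|\lesssim(d+t+|x-t|)\,|x-t|^s,\qquad x\ge0,\ |x-t|\le1.\tag{18}$$

For the first term of (17) use its Taylor polynomial at $t$. For $k$ use the product of the Taylor polynomials of $H'(F)$ and $f$ at $t$. The function $H'(F)$ is Hölder of order $s+1$ on $[0,T+1]$ and is $O(x)$ at $x$, so the error is $O(x|x-t|^s+|x-t|^{s+1})$.

For $\tilde f'*k$, continue $k$ to $[-1,0]$ by its Taylor polynomial at zero and write

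$$\tilde f'*k(x)=\int_0^tk(x-y)\tilde f'(y)\,dy+\int_t^xk(x-y)\tilde f'(y)\,dy.$$

Expanding the first integral in $x$ about $t$ leaves an error $O(t|x-t|^s)$. In the second, replace $k$ by its Taylor polynomial at $0$ and $\tilde f'$ by its Taylor polynomial at $t$, both being zero if $s=1$. Since $k(0)=0$, the error is $O(|x-t|^{s+1})$. The terms with $\tilde k$ are treated alike, and (18) follows.

By (18), $\pi(t)=g(t)$. For $|x-t|>1$ we have $|g(x)-\pi(x)|\lesssim|x-t|^J$. The Gram matrix $\big(\int_{-t/h}^\infty y^{l+l'}K(y)\,dy\big)_{l,l'\le J}$ has eigenvalues bounded away from zero. Hence

$$|\pi(t)|\lesssim\max_{l\le J}\Big|\int_{-t/h}^\infty K_l(y)\pi(t+hy)\,dy\Big|\lesssim\eta(t,h)+(d+t+h)h^s+h^J.$$

Since $J\ge s+1$, the lemma is proved. $\square$

The following inequality recovers $u$ from $g$. It does not require the candidate to be close to the truth.

**Lemma 3.3** *For $0<t\le T$,*

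$$|u(t)|\lesssim\frac{|g(t)|+d}{t}+\int_0^t|u(x)|\,dx.\tag{19}$$

*Proof of Lemma 3.3* Put $U=\tilde F-F$, $V(t)=\int_0^t|u|$ and $k^\circ=H'(\tilde F)\tilde f$. Then $|U|\le V$, and $|\tilde k-k^\circ|\lesssim d$ on $[0,T]$. Since $k*\tilde f-k^\circ*f=k*u-(k^\circ-k)*f$ and $k(0)=0$, (17) becomes

$$g=k'*u-f(0)(k^\circ-k)-f'*(k^\circ-k)+O(d).$$

Let $b=H''(0)=\theta(\theta-1)$. Because $f$ is Lipschitz,

$$k'=H''(F)f^2+H'(F)f'=bf(0)^2+O(t),$$

$$k^\circ-k=H'(\tilde F)u+\{H'(\tilde F)-H'(F)\}f=H'(\tilde F)u+bf(0)U+O(tV).$$

It follows that $k'*u=bf(0)^2U+O(tV)$ and $f'*(k^\circ-k)=O(tV)$. The two terms $bf(0)^2U$ cancel, which leaves

$$g=-f(0)H'(\tilde F)u+O(d+tV).$$

Finally, $|H'(\tilde F(t))|=\theta|1-e^{-(\theta-1)\tilde\Lambda(t)}|\gtrsim t$ by (4). $\square$

**Lemma 3.4** *Fix $a\in[0,1/s)$, let $h_0$ be sufficiently small, and put $h(t)=h_0\{h_0/(t\vee h_0)\}^a$. Suppose that $\eta(t,h(t))\lesssim(t\vee h_0)h(t)^s$ on $[0,T]$. Then $d\lesssim h_0^{s+1}$, and $|u(t)|\lesssim h(t)^s$ on $[0,T]$.*

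*Proof of Lemma 3.4* By (14) and Lemma 3.2 at $t=0$, we have $d\lesssim h_0^{s+1}+dh_0^s$. Hence $d\lesssim h_0^{s+1}$. Lemma 3.2 now gives $|g(t)|+d\lesssim(t\vee h_0)h(t)^s$, so by (19)

$$|u(t)|\lesssim h(t)^s+\int_0^t|u|\tag{20}$$

for $h_0/2\le t\le T$. On $[0,h_0]$ the function $u$ is within $O(h_0^s)$ of a polynomial of degree less than $s$. Therefore

$$\sup_{[0,h_0]}|u|\lesssim\sup_{[h_0/2,h_0]}|u|+h_0^s\lesssim h_0^s+h_0\sup_{[0,h_0]}|u|.$$

Absorbing the last term shows that (20) holds on all of $[0,T]$. Gronwall's inequality gives $|u(t)|\lesssim h(t)^s+\int_0^Th(x)^s\,dx$. Since $as<1$, the integral is $O(h(T)^s)$, and $h(T)\le h(t)$. $\square$

*Proof of Theorem 3.1* Work on $\Omega_n$ with a candidate admitted in (8). Take $K$ infinitely differentiable and supported in $[-1,1]$, and let $\hat K_l(\xi)=\int e^{-i\xi y}K_l(y)\,dy$. For $0\le t\le T$ and $n^{-1/2}\le h\le1/(2L)$ define the deconvolution kernel

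$$K^E(y)=\frac1{2\pi}\int e^{i\xi y}\hat K_l(\xi)\,m(\xi/h)\,d\xi,\qquad\ell(x)=\frac1hK^E\Big(\frac{x-t-\mu}h\Big).$$

Then $\mathbb E\,\ell(x+E)=h^{-1}K_l((x-t)/h)$. So the integrals that define $\eta(t,h)$ equal $\int\ell\,(Q*g)$.

By (9), $|m(\xi/h)|\le Lh^{-\beta}(1+|\xi|)^\beta$, and the derivative of $m(\xi/h)$ in $\xi$ is at most $Lh^{-\beta}(h+|\xi|)^{\beta-1}$ in modulus. As $\beta>1/2$, Plancherel's theorem gives

$$\int(1+y^2)\{|K^E(y)|^2+|(K^E)'(y)|^2\}\,dy\lesssim h^{-2\beta}.$$

For $r\in\mathbb Z$ let $I_r=t+\mu+(rh,(r+1)h]$ and $a_r=\sup_{I_r}|\ell|+\int_{I_r}|\ell'|$. Let $\operatorname{osc}(\nu,I)$ be the supremum of $|\nu(I')|$ over intervals $I'\subset I$. The last display and integration by parts give

$$\sum_r(1+r^2)a_r^2\lesssim h^{-2\beta-2},\qquad\Big|\int\ell\,d\nu\Big|\le\sum_ra_r\operatorname{osc}(\nu,I_r).\tag{21}$$

If $I_r\subset(-\infty,\tau]$, then $\operatorname{osc}(\nu,I_r)\le(2h)^{1/2}\|\nu\|$. By the Cauchy–Schwarz inequality, these cells contribute $O(h^{-\beta-1/2}\|\nu\|)$.

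All other cells have $r\gtrsim1/h$. Under complete follow-up they satisfy $\operatorname{osc}(\nu,I_r)\le2\|\nu\|$, and the sum of their $a_r$ is $O(h^{-\beta-1/2})$. Under finite follow-up they contribute nothing, because moving the contour to $\operatorname{Im}\xi\to+\infty$ shows that $K^E(y)=0$ for $y>1$. In both cases (16) yields

$$\eta(t,h)\lesssim\varepsilon_nh^{-\beta-1/2}.$$

Take $a=1/(s+\beta+1/2)$ and $h_0=\varepsilon_n^{1/(s+\beta+3/2)}$ in Lemma 3.4. Then $h(t)=\{\varepsilon_n/(t\vee h_0)\}^a$ lies in the permitted range for large $n$, and $\varepsilon_nh(t)^{-\beta-1/2}=(t\vee h_0)h(t)^s$. The lemma gives (11). $\square$

We next show that the first rate in (11) is optimal and that the second is optimal apart from its logarithm, which can be removed when $\beta$ and $\mu$ are given.

Fix $\tau>T$ and censoring distributions with $\mathbb P(C_j>\tau)>0$; the case of no censoring is included. Let $\mathcal M$ consist of all $(\theta,\lambda,Q)$ with $(\theta,\lambda)\in\mathcal H$ that satisfy Assumptions 2.1 and 3.1 (i) in their finite follow-up form, with a given $\beta$ and with $\mu=0$.

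**Theorem 3.2** *Let $\beta>1$ and $0<t_0<T$, and let $L$ be sufficiently large. There is $c>0$ for which the following hold, the infima being over all estimators based on (3).*

*(a) Even if $\theta$ and $Q$ are revealed,*

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{\mathcal M}\ \mathbb P\Big(\sup_{[t_0,T]}|\check f-f|\ge c\,(\log n/n)^{\frac s{2s+2\beta+1}}\Big)>0.$$

*(b) With $r_n=n^{-(s+1)/(2s+2\beta+3)}$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal M}\ \mathbb P(|\check\theta-\theta|\ge c\,r_n)>0.$$

*(c) There is an estimator with $|\check\theta-\theta|=O_p(r_n)$ uniformly over $\mathcal M$.*

Let $q$ be the density of a Gamma variable with shape $\beta-1$ and scale 2, minus an independent exponential variable with scale 2. For this error $m(\xi)=(1-2i\xi)^{\beta-1}(1+2i\xi)$, so Assumption 3.1 (i) holds. Also $q(x)$ is proportional to $e^{x/2}\int_{x_+}^\infty y^{\beta-2}e^{-y}dy$, which is of exact order $e^{-|x|/2}(1+x_+)^{\beta-2}$. Consequently

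$$q(x\pm t)\lesssim e^tq(x)\quad(t\ge0),\qquad1/q(x)\lesssim e^{3|x|/4},\qquad q*f_j\gtrsim q\ \text{ on }\mathcal H.\tag{22}$$

**Lemma 3.5** *Let $\psi$ be bounded, supported in $[0,1]$ and orthogonal to all polynomials of degree at most $\beta$. Let $w(t)=e^{-bt}\psi((t-t_1)/h)$, with $b$ and $t_1$ bounded and $h\le1$. Then $\int(q*w)^2/q\lesssim h^{2\beta+1}\sup|\psi|^2$.*

*Proof of Lemma 3.5* Let $\mathcal L$ denote the two-sided Laplace transform. On the lines $\operatorname{Re}z=\pm3/8$,

$$|\mathcal Lq(z)|\lesssim(1+|z|)^{-\beta},\qquad|\mathcal Lw(z)|\lesssim h\min\{1,h^\beta(1+|z|)^\beta\}\sup|\psi|.$$

The squared product has integral $O(h^{2\beta+1}\sup|\psi|^2)$ along each line. Now use Plancherel's theorem and $1/q(x)\lesssim e^{3x/4}+e^{-3x/4}$. $\square$

*Proof of Theorem 3.2* Censoring is a randomization that does not depend on the parameter, so it suffices to prove (a) and (b) for uncensored data. Take $\theta=3$ and write $\theta_1=1$, $\theta_2=3$. Below, $c_0$ is a small constant.

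(a) We need a bump whose moments still vanish after the nonlinear map in (2). Take an integer $M>\beta$, and define the Prouhet–Thue–Morse signs by $\sum_l\sigma_lz^l=\prod_{r=0}^{M-1}(1-z^{2^r})$. Put $\Psi(y)=\sum_l\sigma_l\Psi_0(2^My-l)$, where $\Psi_0\ne0$ is smooth and supported in $(0,1)$. The summands have disjoint supports, and the product has a zero of order $M$ at $z=1$. Hence every continuous odd function of $\Psi$ is orthogonal to the polynomials of degree less than $M$.

Let $h=(\log n/n)^{1/(2s+2\beta+1)}$, and let $t_1,t_2,\dots$ be a maximal grid of spacing $h$ in $[t_0,T-h]$. Put

$$\Lambda^{(0)}(t)=t+c_0h^{s+1}\sum_{r\ge1}\Psi((t-t_r)/h),$$

and obtain $\Lambda^{(r)}$ by reversing the sign of the $r$th term. With error density $q$, all these hypotheses lie in $\mathcal M$.

In group $j$, the densities under hypotheses $r$ and $0$ differ by

$$e^{-\theta_jt}\,(\theta_j\phi-h^{-1}\phi')\big((t-t_r)/h\big),\qquad\phi=2\sinh(\theta_jc_0h^{s+1}\Psi).$$

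Thus the hypotheses are pairwise separated by a multiple of $c_0h^s$ on $[t_0,T]$. By Lemma 3.5 and (22), the Kullback–Leibler divergence of each from hypothesis $0$, for the full data, is $O(nc_0^2h^{2s+2\beta+1})=O(c_0^2\log n)$. The logarithm of the number of hypotheses is of order $\log n$. For small $c_0$, Fano's method (Tsybakov [19], Theorem 2.5) proves (a).

(b) Let $h=n^{-1/(2s+2\beta+3)}$, $d=c_0h^{s+1}$ and $\tilde\theta=3-d$. The first hypothesis has $\theta=3$, $\lambda\equiv1$ and error density $q$.

For the second, choose $\psi$ smooth on $[0,\infty)$, equal to 1 on $[0,1/2]$, equal to 0 on $[1,\infty)$, and orthogonal to the polynomials of degree at most $\beta$. Define $\tilde\Lambda$ by $\tilde\Lambda(0)=0$ and

$$\tilde\Lambda'=1+d\;\frac{e^{\tilde\Lambda-\tilde\theta t}\psi(t/h)-e^{-(\tilde\theta-1)\tilde\Lambda}}{\theta-\tilde\theta e^{-(\tilde\theta-1)\tilde\Lambda}}.\tag{23}$$

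The denominator is positive for $\tilde\Lambda\ge0$, and the solution equals $t$ on $[0,h/2]$. In the region $t\ge h/2$, $0.9t\le\tilde\Lambda\le1.1t$, the partial derivatives of order $l$ of the fraction are $O((t\wedge1)^{-1-l}e^{-t})$. Since $d/h\to0$, the solution stays in this region. Differentiating (23) repeatedly gives

$$|(\tilde\lambda-1)^{(l)}(t)|\lesssim d\,(t\wedge1)^{-1-l}e^{-t}\,I(t\ge h/2).\tag{24}$$

Hence $\|\tilde\lambda-1\|_s\lesssim dh^{-s-1}=c_0$, and $(\tilde\theta,\tilde\lambda)\in\mathcal H$.

We now change the error so that the first group is unaffected. Let $v=\tilde f'+\tilde f=(\tilde\lambda'+\tilde\lambda-\tilde\lambda^2)e^{-\tilde\Lambda}$. Then $\tilde f=f*(\iota_0+v)$ and $\int v=0$. By (24),

$$\int e^t|v|\,dt+\int|(tv)'|\,dt\lesssim d/h\to0.$$

The Neumann series gives a convolution inverse $\iota_0+v_1$ of $\iota_0+v$, with $\int v_1=0$ and $\int e^t|v_1|\,dt\to0$. By (22), $\tilde q=q*(\iota_0+v_1)$ is a probability density for large $n$.

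Its reciprocal characteristic function is $m(1+\varphi_v)$, where $\varphi_v(\xi)=\int e^{i\xi t}v(t)\,dt$. This factor is analytic and bounded in the upper half-plane, and $|\varphi_v|+(1+|\xi|)|\varphi_v'|\to0$ uniformly on $\mathbb R$. So the second hypothesis lies in $\mathcal M$, and $\tilde p_1=p_1$.

For the second group put $w=\tilde f_2+\theta\tilde F_2-\theta\tilde f-\theta\tilde F$. By (23),

$$w=(\tilde\lambda-1)(\tilde\theta e^{-\tilde\theta\tilde\Lambda}-\theta e^{-\tilde\Lambda})-de^{-\tilde\theta\tilde\Lambda}=-d\,e^{-\tilde\theta t}\psi(t/h).$$

Moreover $z\mathcal Lw=(z+\theta)\mathcal L\tilde f_2-\theta(z+1)\mathcal L\tilde f$ and $\mathcal Lf_2=\theta/(z+\theta)$. These identities give

$$\tilde p_2-p_2=(\iota_0+v_1)*(\iota_0-f_2)*q*w.$$

By (22), translation by $t\ge0$ has norm $O(e^{t/2})$ on $L^2(1/q)$. The first two factors are therefore bounded operators on this space. Lemma 3.5 yields

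$$\int(\tilde p_2-p_2)^2/p_2\lesssim d^2h^{2\beta+1}=c_0^2/n,$$

and Le Cam's two-point bound proves (b).

(c) Keep $h$ as in (b), and let $I_r$ be the cells in (21) for $t=0$. Replace the norm in (7) by

$$\|\nu\|_*=A_0(\nu)+\int_0^\infty e^{-c_1y}A_y(\nu)\,dy,\qquad A_y(\nu)^2=\sum_{r\le0}\frac{\operatorname{osc}(\nu,I_r-y)^2}{1+r^2}.$$

Let $I\subset(-\infty,\tau]$ have length $h$. Symmetrization and Doob's inequality give $\mathbb E\operatorname{osc}(P_j^\circ-P_j,I)^2\lesssim h/n$. Also $\mathbb EP_j^\circ(I)^2\lesssim h$. Together with (12), these show that $\|\hat P_j-P_j\|_*=O_p((h/n)^{1/2})$. A candidate that minimizes the new criterion to within $1/n$ therefore has $\|\nu_j\|_*=O_p((h/n)^{1/2})$.

The kernel $\ell$ vanishes on $I_r$ for $r\ge1$. So (15), (21) and the Cauchy–Schwarz inequality give

$$\eta(0,h)\lesssim h^{-\beta-1}\max_j\|\nu_j\|_*=O_p(h^{s+1}).$$

By (14) and Lemma 3.2, $d\lesssim\eta(0,h)+h^{s+1}=O_p(r_n)$. $\square$

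### 3.2 Case II: Supersmooth Distribution

The estimator and the confidence set are those of Sect. 2, without any retuning.

**Theorem 3.3** *Let $(\theta,\lambda)\in\mathcal H$, and let Assumptions 2.1 and 3.1 (ii) hold. With probability tending to one, every $(\tilde\theta,\tilde f)\in\mathcal C_n$, and in particular $(\hat\theta,\hat f)$, satisfies*

$$\sup_{[0,T]}|\tilde f-f|\lesssim(\log n)^{-s/\beta},\qquad|\tilde\theta-\theta|\lesssim(\log n)^{-(s+1)/\beta}.$$

*Proof of Theorem 3.3* Let $h=B(\log n)^{-1/\beta}$ with $B$ large. By Lemma 3.4 with $a=0$, it suffices to show on $\Omega_n$ that $\eta(t,h)\lesssim n^{-c}$ on $[0,T]$ for some $c>0$.

Let $K$ be the square of a real Schwartz function whose Fourier transform is even, non-negative and supported in $[-1/2,1/2]$. Then $K$ is admissible in Lemma 3.2, and every $\hat K_l$ is supported in $[-1,1]$. Put $\Phi=Q*D$. This is the primitive of $Q*g$, so $|\Phi|\lesssim\varepsilon_n$ on $(-\infty,\tau^*]$ by (16).

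Suppose first that follow-up is complete. Since $\int|\Phi|\le2$, we have $\int\Phi^2\lesssim\varepsilon_n$. Integration by parts, Plancherel's theorem and (10) give

$$\eta(t,h)\lesssim h^{-3/2}\exp(Lh^{-\beta})\,\varepsilon_n^{1/2}\lesssim n^{-c}.$$

Suppose next that follow-up is finite and $E\sim N(\mu,\sigma^2)$. Then $\Phi$ is entire and $|\Phi(z)|\lesssim\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$. Apply the two-constants theorem in the disc $|z-\tau|<2A$ slit along $[\tau-2A,\tau]$. By scale invariance, the slit has harmonic measure at least an absolute constant $\omega_0>0$ at every point of $(\tau,\tau+A]$. Taking $A$ to be a small multiple of $(\log n)^{1/2}$, we get

$$|\Phi|\lesssim\varepsilon_n^{\omega_0}e^{2A^2/\sigma^2}\lesssim n^{-\omega_0/4}\qquad\text{on }(-\infty,\tau+A].$$

Use Lemma 3.2 with the weight $K(y)e^{-h^2y^2/(4\sigma^2)}$, which is admissible uniformly in $h\le1$. A Gaussian integral gives

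$$e^{i\xi y-y^2/(4\sigma^2)}=\mathbb E\,\ell_\xi(y+E-\mu),\qquad\ell_\xi(y)=\sqrt2\,e^{\sigma^2\xi^2+2i\xi y-y^2/(2\sigma^2)}.$$

So the integrals defining $\eta(t,h)$ equal $-\int\ell'\Phi$, where $\ell(x)=(2\pi)^{-1}\int\hat K_l(h\xi)\ell_\xi(x-t-\mu)\,d\xi$. We have

$$|\ell'(x)|\lesssim h^{-2}e^{\sigma^2/h^2}e^{-(x-t-\mu)^2/(3\sigma^2)}.$$

Splitting the integral at $\tau+A$ gives $\eta(t,h)\lesssim h^{-2}e^{\sigma^2/h^2}(n^{-\omega_0/4}+e^{-A^2/(4\sigma^2)})$. This is $O(n^{-c})$ for large $B$. $\square$

**Remark** The density rate is the classical one of Fan [9] for a known error. We do not claim that it is optimal for non-negative lifetimes. Theorem 3.5 (b) compares the estimator directly with the minimax risk under a known error.

### 3.3 Case III: Arbitrary Distribution

We first treat identification, without assuming $(\theta,\lambda)\in\mathcal H$. The distribution of (3) determines $P_1$ and $P_2$ on $(-\infty,\tau^*]$. Only the true $F$ has to be regular, and only near the origin.

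**Assumption 3.2** $F$ is continuous and $F(0)=0$. Near zero it has a density $f$ such that either

(i) $f$ is Lipschitz and $f(0)>0$; or

(ii) $f(t)=t^{\alpha-1}\chi(t,t^\alpha)$, where $\alpha>0$, $\chi$ is infinitely differentiable near $(0,0)$, and $\chi(0,0)>0$.

**Theorem 3.4** *Let $F$ satisfy Assumption 3.2, let $\theta\ne1$, and let $Q$ be any distribution. Let $(\tilde\theta,\tilde F,\tilde Q)$ be any triple in which $\tilde\theta>0$ and $\tilde F$ is continuous with support starting at zero.*

*(a) If $\tilde P_j=P_j$ for $j=1,2$, then $\tilde\theta=\theta$, $\tilde F=F$ and $\tilde Q=Q$.*

*(b) If $\tilde P_j=P_j$ on $(-\infty,\tau]$ for $j=1,2$, and the support of $Q$ has a finite left endpoint $x_0<\tau$, then $\tilde\theta=\theta$ and $\tilde F=F$ on $[0,\tau-x_0]$.*

Assumption 3.2 passes from $F_1$ to $F_2$, so we may exchange the groups and assume $\theta>1$. Define $H$ and $k$ as in the proof of Lemma 3.2.

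**Lemma 3.6** *There are $a>0$ and an integrable $\rho$, positive almost everywhere on $(0,a)$, such that $k=\rho*f$ and $H(F)=\rho*F$ on $(0,a]$.*

*Proof of Lemma 3.6* The second identity is the integral of the first. In case (i), the first is equivalent to the Volterra equation $f(0)\rho+f'*\rho=k'$. Since $k'=\theta(\theta-1)f(0)^2+O(t)$, its solution is $\rho=\theta(\theta-1)f(0)+O(t)$.

In case (ii) let $e_b(t)=t^{b-1}/\Gamma(b)$, so that $e_b*e_{b'}=e_{b+b'}$, and let $\gamma=\min(\alpha,1)$. We have $k=t^{2\alpha-1}\chi_1(t,t^\alpha)$ with $\chi_1$ smooth and $\chi_1(0,0)>0$. Fix an integer $M\ge2\alpha$. Taylor expansion of $\chi$ and $\chi_1$ to high order writes each of $f$ and $k$ as a finite sum of powers of $t$, plus a remainder of the form $e_M*r$ with $r$ bounded. Therefore

$$f=b_1e_\alpha*(\iota_0+v),\qquad k=b_2e_\alpha*(e_\alpha+w),$$

with $b_1,b_2>0$, $|v|\lesssim e_\gamma$ and $|w|\lesssim e_{\alpha+\gamma}$ near zero. Inverting $\iota_0+v$ by its Neumann series gives $\rho=(b_2/b_1)e_\alpha+O(e_{\alpha+\gamma})$. In both cases $\rho$ is positive near zero. $\square$

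*Proof of Theorem 3.4* We use Titchmarsh's theorem [18]: for non-zero measures with supports bounded below, the left endpoints of the supports add under convolution.

Let $\Delta=dF_1*d\tilde F_2-dF_2*d\tilde F_1$. As in the derivation of (15), $Q*\Delta$ vanishes on $\mathbb R$ in case (a) and on $(-\infty,\tau]$ in case (b).

In case (a), $\varphi_E\ne0$ near zero, so the Fourier transform of $\Delta$ vanishes on an interval. It is analytic in the upper half-plane and continuous up to the boundary, so $\Delta=0$. In case (b), Titchmarsh's theorem gives $\Delta=0$ on $[0,\tau-x_0)$. Put $T^*=\infty$ in case (a) and $T^*=\tau-x_0$ in case (b). Then

$$dF*\tilde F_2=dF_2*\tilde F\qquad\text{on }[0,T^*).\tag{25}$$

Take $a<T^*$ in Lemma 3.6. On $[0,a]$, (25) reads $dF*(\tilde F_2-\theta\tilde F+\rho*\tilde F)=0$. By Titchmarsh's theorem, $\tilde F_2=\theta\tilde F-\rho*\tilde F$ there. Divide by $\tilde F(t)>0$ and let $t\downarrow0$. Since $0\le\rho*\tilde F(t)\le\tilde F(t)\int_0^t\rho$, we obtain $\tilde\theta=\theta$.

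Thus $F$ and $\tilde F$ both solve $H(y)=\rho*y$ on $[0,a]$. So does $F_c=F(\cdot-c)$ for $0<c<a$. We have $\tilde F>F_c$ on $(0,c]$. At a first later point of equality in $(c,a]$ we would have

$$0=H(\tilde F)-H(F_c)=\rho*(\tilde F-F_c)>0.$$

So there is no such point, and letting $c\downarrow0$ gives $\tilde F\ge F$ on $[0,a]$. Exchanging $F$ and $\tilde F$ in this argument gives equality.

Let $[0,t_1]$ be the maximal interval on which $U=\tilde F-F$ vanishes, and suppose that $t_1<T^*$. By (25) and the identity $dF*H(F)=dH(F)*F$,

$$dF*\{H(\tilde F)-H(F)\}=dH(F)*U\qquad\text{on }[0,T^*).$$

Up to time $t_1+a$ the right side equals $dF*\rho*U$. By Titchmarsh's theorem, $H(\tilde F)-H(F)=\rho*U$ on a right neighbourhood of $t_1$. As $H'$ is increasing, on this neighbourhood

$$H'(F(t_1))\,|U(t)|\le\sup_{[t_1,t]}|U|\int_0^{t-t_1}\rho.$$

Since $H'(F(t_1))>0$, this forces $U=0$ slightly beyond $t_1$, a contradiction. Hence $\tilde F=F$ on $[0,T^*)$, and by continuity at $T^*$ if it is finite.

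Finally, in case (a) the characteristic function of $F$ vanishes on no interval, by the analyticity argument above. So $F*Q=F*\tilde Q$ implies $Q=\tilde Q$. $\square$

We return to the estimator. As a benchmark, let $R_N(Q)$ be the minimax value of $\mathbb E\sup_{[0,T]}|\check f-f|$ in the one-sample problem with $Q$ known. There $f$ ranges over the densities on $[0,\infty)$ with $\|f\|_s\le L$, and one observes $N$ copies of $\min(Z+E,\tau^*)$.

**Theorem 3.5** *Let $(\theta,\lambda)\in\mathcal H$ and let Assumption 2.1 hold.*

*(a) Under complete follow-up, $|\hat\theta-\theta|+\sup_{[0,T]}|\hat f-f|\to0$ in probability for every $Q$. Under finite follow-up this holds for every $Q$ whose support has a finite left endpoint $x_0\le\tau-T$.*

*(b) Let $\mathbb E|E|<\infty$, fix $t_0\in(0,T)$, and put $R=R_N(Q)$ with $N=\lfloor n^{1/7}\rfloor$. Under either kind of follow-up, with probability tending to one,*

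$$|\hat\theta-\theta|\lesssim R,\qquad\sup_{[t_0,T]}|\hat f-f|\lesssim t_0^{-1}R+R\log(2+1/R).$$

In particular, when the risk with a known error is of the order of a power of $\log N$, the estimator matches it up to a factor $\log\log n$.

*Proof of Theorem 3.5* Work on $\Omega_n$, and put $\omega=\sup_{[0,T]}|g|$. By (14), $d\lesssim\omega$. Since $u$ is bounded, (19) and Gronwall's inequality give

$$|u(t)|\lesssim\min(1,\omega/t)+\omega\log(2+1/\omega).\tag{26}$$

(a) Take any sequence of functions $g$ satisfying (14) and (16). By (14), every subsequence has a further subsequence that converges uniformly and in $L^1$. By (16), its limit $g_\infty$ satisfies $Q*g_\infty=0$ on $(-\infty,\tau^*)$. The argument applied to $\Delta$ above shows that $g_\infty=0$ on $[0,T]$. Hence $\omega\to0$ uniformly over $\mathcal C_n$. The claim follows from (26), because the functions $u$ are uniformly Lipschitz.

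(b) By (14), for small constants $b$ and $c$, the functions $be^{-bt}\pm cg(t)$ are densities in the benchmark class. The total variation distance between the two corresponding distributions of one observation is $O(\int_{-\infty}^{\tau^*}|Q*g|)$.

The part of this integral over $|x|>A$ is $O(1/A)$, because $\mathbb E|E|<\infty$. Divide the rest into $O(A^2)$ cells of length at most $1/A$. On each cell, the integral of $|Q*g|$ is at most the absolute value of the integral of $Q*g$ plus $1/A$ times the variation of $Q*g$ on the cell. By (16) and the bounded variation of $g$, the total is $O(A^2\varepsilon_n+1/A)$.

With $A=\varepsilon_n^{-1/3}$ the distance is $O(\varepsilon_n^{1/3})=o(1/N)$. Le Cam's two-point bound gives $R\gtrsim\omega$, and (26) completes the proof. $\square$

## 4 Examples

**Example 1** (Target distributions) All Weibull and Gamma distributions satisfy Assumption 3.2 (ii), including the two targets simulated by Zhu et al. [23]. Under complete follow-up they are therefore identified from two groups, whatever the error distribution. The results on $\hat f$ require (4). They cover, for instance, exponential lifetimes and finite mixtures of them. We have not determined the rates for hazards that vanish at zero.

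**Example 2** (Error distributions) With $\mu=0$, a Gamma error of shape $\beta>1/2$ has $m(\xi)=(1-i\sigma\xi)^\beta$, and a double exponential error has $m(\xi)=1+\sigma^2\xi^2$. These errors and their independent sums satisfy Assumption 3.1 (i) under finite follow-up when $T<\tau$ and $L$ is large.

For a double exponential error and $s=2$, the density is estimated on $[t_0,T]$ at the rate $(\log n/n)^{2/9}$, without knowledge of the scale or even the family of the error. Symmetrized Gamma errors, with $m(\xi)=(1+\sigma^2\xi^2)^{\beta/2}$ and $\beta>1/2$, are covered under complete follow-up.

**Example 3** (Two assumptions that cannot be dropped) If $\theta=1$, the second sample repeats the first, and $Q$ is not identified.

The finite left endpoint of $Z$ is also needed. Let $Y$ be the logarithm of a standard exponential variable. Then $Z_1=Y$ and $Z_2=Y-\log\theta$ satisfy (2) on the whole line, with $\Lambda(t)=e^t$. For $0<c<1$, the variable $Y$ has the same distribution as $cY-c\log S_c$, where $S_c$ is independent of $Y$ and positive stable with Laplace transform $e^{-z^c}$. The lifetimes $cY$ and $cY-\log\theta$ have hazard ratio $\theta^{1/c}$. With the error $E-c\log S_c$ they give the same two observed distributions, so the hazard ratio is not identified.

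## References

1. Abrevaya, J., Hausman, J.A.: Semiparametric estimation with mismeasured dependent variables: an application to duration models for unemployment spells. *Ann. Écon. Stat.* **55/56**, 243–275 (1999)
2. Bitouzé, D., Laurent, B., Massart, P.: A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Stat.* **35**, 735–763 (1999)
3. Butucea, C., Matias, C.: Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340 (2005)
4. Cho, J., Luo, Y., Xiao, R.: Deconvolution from two order statistics. *Quant. Econ.* **15** (2024)
5. Comte, F., Samson, A., Stirnemann, J.J.: Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST* **27**, 338–359 (2018)
6. Delaigle, A., Hall, P.: Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* **78**, 231–252 (2016)
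7. Delaigle, A., Hall, P., Meister, A.: On deconvolution with repeated measurements. *Ann. Stat.* **36**, 665–685 (2008)
8. Elbers, C., Ridder, G.: True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* **49**, 403–409 (1982)
9. Fan, J.: On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Stat.* **19**, 1257–1272 (1991)
10. Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Stat.* **50**, 303–323 (2022)
11. Hernández, C., Quint, D., Turansick, C.: Estimation in English auctions with unobserved heterogeneity. *RAND J. Econ.* **51**, 868–904 (2020)
12. Lounici, K., Nickl, R.: Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Stat.* **39**, 201–231 (2011)
13. Nemirovskii, A.S.: Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Syst. Sci.* **23**, 1–11 (1985)
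14. Neumann, M.H.: On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* **7**, 307–330 (1997)
15. Oh, E.J., Shepherd, B.E., Lumley, T., Shaw, P.A.: Considerations for analysis of time-to-event outcomes measured with error: bias and correction with SIMEX. *Stat. Med.* **37**, 1276–1289 (2018)
16. Okrasiński, W.: Nonlinear Volterra equations and physical applications. *Extracta Math.* **4**, 51–80 (1989)
17. Satten, G.A., Datta, S.: The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *Am. Stat.* **55**, 207–210 (2001)
18. Titchmarsh, E.C.: The zeros of certain integral functions. *Proc. London Math. Soc.* (2) **25**, 283–302 (1926)
19. Tsybakov, A.B.: *Introduction to Nonparametric Estimation*. Springer, New York (2009)
20. Xiong, Y., Chen, L.-P., Fan, L.: De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320 (2026)
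21. Xu, G., Liu, H., Tong, L., Kailath, T.: A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982–2993 (1995)
22. Ying, Z.: A note on the asymptotic properties of the product-limit estimator on the whole line. *Stat. Probab. Lett.* **7**, 311–314 (1989)
23. Zhu, W., Sun, S., Wang, P., Khakurel, H.: Asymptotic normality of the deconvolution kernel density estimator based on independent right censored data. Springer, published online 24 February 2022
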